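# Nearly convex sets as ranges of smooth gradients and of smooth monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every $r$, which planar sets are ranges of $C^r$ gradients of convex functions. They coincide with the ranges of $C^r$ monotone mappings of the plane if and only if $r\in\{0,1,\infty\}$. In $\mathbb R^n$, every nonempty nearly convex $F_\sigma$ set with semialgebraic closure is the gradient range of a $C^\infty$ convex function.

## 1 Introduction

A set is *nearly convex* if it lies between a convex set and the closure of that set. Minty [10] proved that ranges of maximally monotone operators on $\mathbb R^n$ are nearly convex, and Wu [15] obtained the counterpart for spherical images of convex hypersurfaces. Moffat, Moursi and Wang [11] took up the converse. They realized open convex sets, closed convex sets and polygons deprived of their open edges as ranges of subdifferentials. They also asked what distinguishes ranges of subdifferentials from ranges of maximally monotone operators.

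Their functions are generally nonsmooth. One derivative costs nothing, since passing to the Moreau envelope preserves the range. We ask *which ranges survive when more derivatives are required*. For $r\in\{0,1,2,\dots,\infty\}$, with $\infty+1=\infty$, put

$$\mathcal G_r(\mathbb R^n):=\{\operatorname{ran}\nabla f\mid f:\mathbb R^n\to\mathbb R\text{ is convex and }C^{r+1}\},$$

$$\mathcal M_r(\mathbb R^n):=\{\operatorname{ran}A\mid A:\mathbb R^n\to\mathbb R^n\text{ is monotone and }C^{r}\}.$$

Then $\mathcal G_r\subseteq\mathcal M_r$, and both classes consist of nonempty nearly convex $F_\sigma$ sets. For such a set $E$ we prove the following.

1. If $E\setminus\operatorname{ri}E$ is covered by countably many $C^{r+1}$ submanifolds contained in $\operatorname{cl}E$, then $E\in\mathcal G_r(\mathbb R^n)$ (Theorem 4.5).
2. In the plane, for $r\ge1$, this condition becomes necessary and sufficient once we also allow compact null subsets of the boundary whose gap lengths $d_i$ satisfy $\sum d_i^{1/k}<\infty$ for all positive integers $k\le r$ (Theorem 6.3).
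3. $\mathcal G_r(\mathbb R^2)=\mathcal M_r(\mathbb R^2)$ exactly when $r\in\{0,1,\infty\}$. For every other $r$, a closed convex set separates the classes (Theorem 6.6).

The closest earlier result known to us is due to Hoisington [7, Proposition 4]. He found convex surfaces whose spherical image is not that of any smooth convex surface, using a set that is not a smooth image of such a surface at all. The spherical image of a graph corresponds to the gradient range under central projection. Thus Theorem 6.3 gives, for entire graphs, the exact condition at every order of smoothness. Example 6.5 shows that being a $C^r$ image, even a monotone one, does not suffice.

Holmes [8] and Fitzpatrick and Phelps [4] related the smoothness of a convex boundary to that of one particular gradient, the metric projection. The gap condition comes from the description of critical values by Bates and Norton [1]. Our smoothing steps adapt the regularized maxima of Richberg [12] and the gluing of mollifications used by Ghomi [5]; see also [6]. For gradient ranges of nonconvex bump functions, see [3, 9].

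Section 2 collects notation and facts. Sections 3 and 4 show how to remove and how to create boundary points of a range. Section 5 derives necessary conditions, Section 6 treats the plane, and Section 7 lists open problems. One computation is deferred to Appendix A.

## 2 Preliminaries

### 2.1 Notation and terminology

We write $q:=\frac12\|\cdot\|^2$, $B(x,\rho)$ for a closed ball, $f^*$ for the Fenchel conjugate and $N_K$ for the normal cone. Submanifolds are embedded and without boundary, but need not be closed. A *curve* is a one-dimensional submanifold. A *portion* of a set is a nonempty relatively open subset.

We fix a convex $\theta\in C^\infty(\mathbb R)$ with

$$\theta=0\text{ on }(-\infty,0],\qquad \theta'>0\text{ on }(0,\infty),\qquad \theta'=1\text{ on }[1,\infty).$$

Throughout, $K\subseteq\mathbb R^n$ is closed and convex with nonempty interior. A *chart* of $K$ consists of orthonormal coordinates $(t,\zeta)\in\mathbb R^{n-1}\times\mathbb R$, a product $W=B\times J$ of an open ball and an open interval, and a Lipschitz convex function $\varphi:B\to J$ such that

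$$K\cap W=\{(t,\zeta)\in W\mid\zeta\ge\varphi(t)\}.$$

Then $N_K(t,\varphi(t))=\mathbb R_+(\partial\varphi(t)\times\{-1\})$. Countably many charts cover $\operatorname{bdry}K$.

**Definition 2.1 (thin sets).** Let $1\le r\le\infty$. A compact set $Z\subseteq\mathbb R$ is *$r$-thin* if it is Lebesgue null and the lengths $d_i$ of its gaps (bounded complementary intervals) satisfy $\sum_i d_i^{1/k}<\infty$ for every positive integer $k\le r$. For $n=2$, a subset of $\operatorname{bdry}K$ is *$r$-thin* if, in some chart, it is the graph of $\varphi$ over an $r$-thin set.

Singletons are thin. Closed subsets of thin sets are thin, by subadditivity of $d\mapsto d^{1/k}$. Changes of chart are locally bi-Lipschitz, so thinness does not depend on the chart.

### 2.2 Auxiliary results

**Fact 2.2** ([13, 12.7, 12.41, 11.8, 12.60]).

1. A continuous monotone $A:\mathbb R^n\to\mathbb R^n$ is maximally monotone and has nearly convex range.
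2. If $G:\mathbb R^n\to\mathbb R$ is convex and $y\in\operatorname{int}\operatorname{dom}G^*$, then $G-\langle y,\cdot\rangle\ge\delta\|\cdot\|-C$ for some $\delta,C>0$.
3. The conjugate of a proper lower semicontinuous strongly convex function is finite and has a Lipschitz gradient.

**Fact 2.3** (Whitney [14]). Let $Z\subseteq\mathbb R$ be compact, and let $\psi:Z\to\mathbb R$ satisfy $\psi(t')-\psi(t)=o(|t'-t|^2)$ uniformly. Then $\psi$ has a $C^2$ extension to $\mathbb R$ whose first two derivatives vanish on $Z$.

We also use that a compact set is the union of a countable set and a perfect set, and that a $C^1$ function vanishing on a subset of $\mathbb R$ without isolated points has zero derivative there.

**Lemma 2.4.** Let $A:\mathbb R^n\to\mathbb R^n$ be continuous and monotone with range $E$. If $v\in N_{\operatorname{cl}E}(Ax)$, then $A(x+v)=Ax$.

*Proof.* We have $\langle x+v-x',Ax-Ax'\rangle\ge0$ for all $x'$. Apply maximality. ∎

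**Remark 2.5.** Both classes are invariant under translation. If $E=\operatorname{ran}A$ lies in a subspace, Lemma 2.4 shows that $A$ factors through the orthogonal projection onto it. Membership in $\mathcal G_r$ or $\mathcal M_r$ can therefore be tested inside the affine hull. So it suffices to consider sets $E=\operatorname{int}K\cup S$ with $S\subseteq\operatorname{bdry}K$.

## 3 Removing boundary points from a gradient range

The next lemma discards unwanted boundary values and repairs smoothness away from those that are kept.

**Lemma 3.1.** Let $0\le r\le\infty$, and let $G\in C^1(\mathbb R^n)$ be convex with $\operatorname{int}K\subseteq\operatorname{ran}\nabla G\subseteq K$. Let $D$ be an $F_\sigma$ subset of an open set $O$ on which $G$ is $C^{r+1}$. Suppose that, for each $y\in\operatorname{bdry}K$, the fibre

$$D_y:=\{x\in D\mid\nabla G(x)=y\}$$

is closed and convex and satisfies $D_y+N_K(y)\subseteq D_y$. Then $\operatorname{int}K\cup S\in\mathcal G_r$ for every $F_\sigma$ set $S\subseteq\nabla G(D)\cap\operatorname{bdry}K$.

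*Proof.* We may assume $0\in\operatorname{int}K$, so that $G$ is bounded below. Replace $D$ by $D\cap(\nabla G)^{-1}(S)$ and write it as a union of compact sets $D^m$. Choose $\tau_m>0$ so large that the compact set

$$\{x+\tau_mv\mid x\in D^m,\ v\in N_K(\nabla G(x)),\ \|v\|=1\}$$

misses $B(0,m)$. The union $\Gamma$ of these sets is closed, lies in $D$, and satisfies $\nabla G(\Gamma)=S$.

*Step 1. For each $x_0\notin D$ there is $\ell\in C^\infty(\mathbb R^n)$ with positive definite Hessian such that $\operatorname{ran}\nabla\ell\subseteq\operatorname{int}K$, $\ell(x_0)>G(x_0)$ and $\ell\le G$ on $\Gamma$.*

Let $y:=\nabla G(x_0)$, and let $\ell_0$ be the affine function tangent to $G$ at $x_0$. Choose an affine $a$ with $a(x_0)>0$ and $a\le-1$ on $D_y$, taking $a=1$ if $D_y=\varnothing$. The slope of $a$ lies in the polar of $N_K(y)$, which is the tangent cone of $K$ at $y$. The vector $-y$ is interior to this cone, and $\ell_0=G\ge\inf G$ on $D_y$. After replacing $a$ by $a-\delta\ell_0$ with $\delta>0$ small, we therefore have

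$$a(x_0)>0,\qquad a<0\text{ on }D_y,\qquad y+\varepsilon\nabla a\in\operatorname{int}K\text{ for all small }\varepsilon>0.$$

By Fact 2.2(2), the sets $\{x\in\Gamma\mid G(x)-\ell_0(x)\le\varepsilon a(x)\}$ are compact for small $\varepsilon$. They decrease as $\varepsilon\downarrow0$. A common point would lie in $D_y$ and satisfy $a\ge0$, so one of them is empty. For this $\varepsilon$, the function $G-\ell_0-\varepsilon a$ is positive on $\Gamma$ and grows at least linearly. Hence $\ell:=\ell_0+\varepsilon a+\eta\sqrt{1+\|\cdot\|^2}$ works for small $\eta>0$.

*Step 2. Removal.* Choose countably many such functions $\ell_1,\ell_2,\dots$ so that $\Omega:=\bigcup_i\{\ell_i>G\}$ contains $\mathbb R^n\setminus D$. Note that $\Omega\cap\Gamma=\varnothing$. Put

$$F:=G+\sum_i\varepsilon_i\,\theta(\ell_i-G).$$

Here $\varepsilon_i>0$ and $\sum\varepsilon_i\le1$, and the $\varepsilon_i$ decrease so fast that the series converges locally in $C^1$ on $\mathbb R^n$ and locally in $C^{r+1}$ on $O$. Each function

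$$G+\theta(\ell_i-G)=\sup_{0\le\tau\le1}\big((1-\tau)G+\tau\ell_i-\theta^*(\tau)\big)$$

is convex. It is locally strongly convex on $\{\ell_i>G\}$, where the maximizing $\tau$ is locally bounded away from $0$. Thus $F$ is convex, and locally strongly convex on $\Omega$.

On $\Omega$, the vector $\nabla F$ is a countable convex combination of points of $K$ with positive weight on an interior point, so $\nabla F\in\operatorname{int}K$. Off $\Omega$ we have $\nabla F=\nabla G$. Since $\Gamma\subseteq\mathbb R^n\setminus\Omega\subseteq D$, it follows that $\nabla F(\mathbb R^n\setminus\Omega)=S$.

*Step 3. Smoothing.* Take a continuous $c:\mathbb R^n\to[0,1]$, positive exactly on $\Omega$, such that $\nabla^2F\ge c\operatorname{Id}$ as distributions and $c\le\operatorname{dist}(\nabla F,\operatorname{bdry}K)$. Take nonnegative $\chi_i\in C_c^\infty(\Omega)$ with supports locally finite in $\mathbb R^n$, such that $\chi:=\sum\chi_i\le1$ and $\chi=1$ near the closed set $\mathbb R^n\setminus O\subseteq\Omega$. For mollifications $F_i$ of $F$, the function

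$$f:=F+\sum_i\chi_i(F_i-F)=(1-\chi)F+\sum_i\chi_iF_i$$

is $C^{r+1}$. Moreover,

$$\nabla^2f=(1-\chi)\nabla^2F+\sum_i\chi_i\nabla^2F_i+\sum_iR_i,$$

where $R_i$ is supported in $\operatorname{supp}\chi_i$ and is controlled by the $C^1$ norm of $F_i-F$ there.

Choose the mollification radii so small that $\nabla^2F_i\ge\frac c2\operatorname{Id}$ on $\operatorname{supp}\chi_i$, and that $R_i$, the function $\chi_i(F_i-F)$ and its gradient all have norm at most $2^{-i-1}c$ pointwise. Then $f$ is convex and $\|\nabla f-\nabla F\|\le c/2$. Hence $S\subseteq\operatorname{ran}\nabla f\subseteq\operatorname{int}K\cup S$. Finally $f\ge G-1$, so $f-\langle y,\cdot\rangle$ attains its minimum for every $y\in\operatorname{int}K$. ∎

We record the continuous case for later comparison.

**Corollary 3.2.** Both $\mathcal G_0$ and $\mathcal M_0$ consist of all nonempty nearly convex $F_\sigma$ sets.

*Proof.* Necessity follows from Fact 2.2(1) and $\sigma$-compactness. For sufficiency, apply Lemma 3.1 with $D=O=\mathbb R^n$ to $G=q-\frac12\operatorname{dist}(\cdot,K)^2$, whose gradient is the projection onto $K$. ∎

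## 4 Constructing smooth gradient ranges in $\mathbb R^n$

From now on $1\le r\le\infty$ unless stated otherwise. We build the conjugate of the function $G$ in Lemma 3.1 as a series, with one term for each piece of $K$ to be attained.

**Definition 4.1.** Let $T\subseteq T'$ be compact subsets of $K$, and put $M:=T'\setminus T$. The pair $(T,T')$ is *$r$-regular* if there exist

- a bounded $w:\mathbb R^n\to[0,\infty)$ with $w+q$ convex and $w=0$ on $T$,
- an $n$-dimensional $C^r$ submanifold $\Lambda$ of $\mathbb R^{2n}$ contained in $M\times\mathbb R^n$,
- a $\sigma$-compact set $\Lambda^0\subseteq\Lambda$,

with the following properties.

(a) For $y\in M$, the fibre $\{\xi\mid(y,\xi)\in\Lambda^0\}$ is nonempty, closed, convex and stable under addition of $N_K(y)$.

(b) For all $(y,\xi)\in\Lambda^0$ and $z\in K$,

$$w(z)\ge w(y)+\langle\xi,z-y\rangle-q(z-y).\tag{1}$$

(c) For each $(y_0,\xi_0)\in\Lambda^0$, inequality (1) also holds for all $(y,\xi)\in\Lambda$ near $(y_0,\xi_0)$ and all $z\in M$ near $y_0$.

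**Lemma 4.2.** For an $r$-regular pair, there are a bounded continuous $u:K\to[0,\infty)$ and an open subset $\Lambda'$ of $\Lambda$ containing $\Lambda^0$ such that:

1. $u+3q$ is convex on $K$, and $u=0$ on $T$;
2. near each point of $K\setminus T'$, $u$ is the restriction of a $C^\infty$ function;
3. $u(z)\ge u(y)+\langle\xi,z-y\rangle-2q(z-y)$ for all $(y,\xi)\in\Lambda'$ and $z\in K$.

*Proof.* For $\lambda=(y,\xi)\in\Lambda$, put

$$p_\lambda(z):=w(y)+\langle\xi,z-y\rangle-2q(z-y).$$

Let $\lambda_0=(y_0,\xi_0)\in\Lambda^0$. Let $\rho>0$ be so small that $B(y_0,\rho)$ misses $T$ and (c) applies on it. By (b), $p_{\lambda_0}\le w-q(\cdot-y_0)$ on $K$. Also, $p_\lambda-p_{\lambda_0}$ is affine, with coefficients tending to zero as $\lambda\to\lambda_0$. So for $\lambda$ near $\lambda_0$ we have $p_\lambda\le w+\rho$ on $K$ and $p_\lambda\le w$ on $K\setminus B(y_0,\rho)$. Together with (c), this gives $p_\lambda\le w$ on $T'$.

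Since $\Lambda^0$ is $\sigma$-compact, there are compact sets $L_m\subseteq\Lambda$, whose interiors in $\Lambda$ cover $\Lambda^0$, such that

$$p_\lambda\le w+1/m\text{ on }K,\qquad p_\lambda\le w\text{ on }T'\qquad(\lambda\in L_m).$$

Let $\Lambda'$ be the union of these interiors. Let $w_m$ be the maximum of $w$ and all $p_\lambda$ with $\lambda\in L_1\cup\dots\cup L_m$. Then $w_m+2q$ is finite and convex on $\mathbb R^n$. On $K$, the $w_m$ converge uniformly to a function $\tilde w$ with $w\le\tilde w\le w+1$ and $\tilde w=w$ on $T'$. This function satisfies item 3, and $\tilde w+2q$ is convex.

It remains to smooth $\tilde w$ from above off $T'$. Choose balls $B_i=B(z_i,\rho_i)$, contained and locally finite in $\mathbb R^n\setminus T'$, such that the balls $B(z_i,\rho_i/2)$ cover that set. Put $\eta:=\min\{1,\operatorname{dist}(\cdot,T')\}$. Choose $\delta_i>0$ with $24\delta_i\le\rho_i^2$ and $8\delta_i\le\min_{B_i}\eta$. Let $h_i$ be a mollification of some $w_m$ with $|h_i-\tilde w|<\delta_i$ on $K\cap B_i$. Let $\tau_i$ be independent random variables with a smooth density supported in $[-1,1]$. Define $u:=\tilde w$ on $T'$, and on $K\setminus T'$ define

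$$u(z):=\mathbb E\max_{i:\,z\in B_i}\Big(h_i(z)+6\delta_i\big(1-2\|z-z_i\|^2/\rho_i^2\big)+\delta_i\tau_i\Big).$$

On $K\cap B_i$, the $i$th term is at most $\tilde w+\eta$. It exceeds $\tilde w$ on the smaller ball and is below $\tilde w$ near $\operatorname{bdry}B_i$. Therefore $\tilde w\le u\le\tilde w+\eta$, and locally the index set may be replaced by a fixed finite one. With a fixed index set, the formula defines a $C^\infty$ function on $\mathbb R^n$ whose sum with $3q$ is convex. This proves continuity and items 2 and 3.

At every point of $K$, the continuous function $u+3q$ is locally touched from below by a convex function; on $T'$ use $\tilde w+3q$. This implies convexity. Indeed, if $u+3q$ exceeded a chord, the touching property would fail at the first point of the segment where the excess is maximal. ∎

**Proposition 4.3.** Let $\varnothing=T_0\subseteq T_1\subseteq\cdots$ be compact subsets of $K$ such that every $(T_{j-1},T_j)$ is $r$-regular. Then $\operatorname{int}K\cup S\in\mathcal G_r$ for every $F_\sigma$ set $S\subseteq\operatorname{bdry}K\cap\bigcup_jT_j$.

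*Proof.* Take $u_j,\Lambda_j',\Lambda_j^0$ as in Lemma 4.2. Choose $\varepsilon_j>0$ with $\sum\varepsilon_j\le1/6$ and $\sum\varepsilon_j\sup u_j<\infty$. Put $U:=q+\sum\varepsilon_ju_j$ on $K$ and $U:=+\infty$ elsewhere. Then $U$ is lower semicontinuous and strongly convex. Hence $G:=U^*$ has a Lipschitz gradient, whose range $\operatorname{dom}\partial U$ lies between $\operatorname{int}K$ and $K$.

Define a $C^r$ mapping $\Psi_j:\Lambda_j'\to\mathbb R^n$ by

$$\Psi_j(y,\xi):=y+\sum_{i<j}\varepsilon_i\nabla u_i(y)+\varepsilon_j\xi.$$

The gradients are those of local smooth extensions. They exist because $y\notin T_{j-1}$, and are unambiguous because $K=\operatorname{cl}\operatorname{int}K$. For $i>j$ we have $u_i\ge0=u_i(y)$. Hence

$$U(z)\ge U(y)+\langle\Psi_j(y,\xi),z-y\rangle-O(\|z-y\|^2)\qquad(z\to y).$$

By convexity, $\Psi_j(y,\xi)\in\partial U(y)$, that is, $\nabla G(\Psi_j(y,\xi))=y$.

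Locally, therefore, $y$ and then $\xi$ are Lipschitz functions of $\Psi_j(y,\xi)$. So the derivative of $\Psi_j$ is injective, and $\Psi_j$ is a local $C^r$ diffeomorphism. It follows that $\nabla G$ is $C^r$ on the open set $O:=\bigcup_j\Psi_j(\Lambda_j')$.

Put $D:=\bigcup_j\Psi_j(\Lambda_j^0)$. This set is $\sigma$-compact, and $\nabla G(D)=\bigcup_jT_j$. The sets $T_j\setminus T_{j-1}$ are disjoint, so each nonempty $D_y$ is a translate of a positive multiple of a single fibre in (a). Lemma 3.1 now applies. ∎

**Lemma 4.4.** Let $T\subseteq T'$ be compact subsets of $K$. If $M=T'\setminus T$ is a $C^{r+1}$ submanifold, then $(T,T')$ is $r$-regular.

*Proof.* Take $w=0$, let $\Lambda$ be the normal bundle of $M$, and put $\Lambda^0:=\{(y,\xi)\mid y\in M,\ \xi\in N_K(y)\}$. Since $M\subseteq K$, we have $\Lambda^0\subseteq\Lambda$. Conditions (a) and (b) are clear.

For (c), let $\gamma$ parametrize $M$ near $y_0=\gamma(0)$. The function $\langle\xi_0,\gamma\rangle$ is maximal at $0$, so its Hessian there is negative semidefinite. Given $\eta>0$, the Hessian of $\langle\xi,\gamma\rangle$ is thus at most $\eta\operatorname{Id}$ near $0$ when $\xi$ is near $\xi_0$. If $\xi$ is normal to $M$ at $\gamma(t)$, Taylor's formula gives $\langle\xi,\gamma(t')-\gamma(t)\rangle\le\eta\,q(t'-t)$. For small $\eta$ this implies (1). ∎

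**Theorem 4.5.** Let $E\subseteq\mathbb R^n$ be a nonempty nearly convex $F_\sigma$ set. If $E\setminus\operatorname{ri}E$ is covered by countably many $C^{r+1}$ submanifolds contained in $\operatorname{cl}E$, then $E\in\mathcal G_r$. In particular, $E\in\mathcal G_\infty$ whenever $\operatorname{cl}E$ is semialgebraic.

*Proof.* By Remark 2.5, assume that $K=\operatorname{cl}E$ has nonempty interior. Cover the submanifolds by countably many closed coordinate discs. Form $(T_j)$ by adjoining, for each disc in turn, first its boundary sphere and then the disc itself. Each difference $T_j\setminus T_{j-1}$ is a possibly empty submanifold, so Lemma 4.4 and Proposition 4.3 apply. The last assertion holds because a semialgebraic set is a finite union of $C^\infty$ submanifolds [2, Proposition 2.9.10]. ∎

In particular, the polygons of [11] with their edges removed are gradient ranges of $C^\infty$ convex functions.

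## 5 Boundary values of smooth monotone mappings

**Proposition 5.1.** Let $n\ge2$, and let $A:\mathbb R^n\to\mathbb R^n$ be monotone and $C^r$ with $\operatorname{cl}\operatorname{ran}A=K$. Then $\operatorname{ran}A\cap\operatorname{bdry}K$ is a countable union of pieces. Each piece is the graph of $\varphi$ over a compact set $Z$ in some chart, and is of one of two kinds.

(I) $Z$ is Lebesgue null in $\mathbb R^{n-1}$, and is $r$-thin if $n=2$.

(II) Near $Z$ there are a $C^r$ mapping $V$ and a $C^r$ function $\mu\ge\varphi$ such that $\partial\varphi(t)=\{V(t)\}$ and $\mu(t)=\varphi(t)$ for $t\in Z$.

If $A$ is a gradient, then $\mu$ can be taken of class $C^{r+1}$.

*Proof.* Fix a chart $W$ and write $A=(A',A_n)$ in its coordinates. By Lemma 2.4, each value of $A$ in $W\cap\operatorname{bdry}K$ is attained on one of the hyperplanes $x_n=-m$, $m\in\mathbb N$. It suffices to treat one hyperplane, which we translate to $x_n=0$. Put

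$$c(\xi):=A'(\xi,0),\qquad\Sigma:=\{\xi\in\mathbb R^{n-1}\mid A(\xi,0)\in W\cap\operatorname{bdry}K\}.$$

*Critical points.* The critical points of $c$ in $\Sigma$ form a $\sigma$-compact set, whose image under $c$ is null by Sard's theorem.

For $n=2$, after setting aside countably many singletons, we must show that $c(Q)$ is thin when $Q$ is a compact perfect set of critical points. All derivatives of $c$ of positive order at most $r$ vanish on $Q$. Hence $|c(\xi')-c(\xi)|\le C_k|\xi'-\xi|^k$ on $Q$ for each positive integer $k\le r$. Since $c$ is nondecreasing, each gap of $c(Q)$ has the form $(c(\xi),c(\xi'))$ for a gap $(\xi,\xi')$ of $Q$. Thus $\sum d_i^{1/k}\le C_k^{1/k}\operatorname{diam}Q$.

*Regular points.* Let $\xi_0\in\Sigma$ be a regular point of $c$. The implicit function theorem gives $C^r$ mappings $X,Y$ near $(c(\xi_0),0)$ with

$$A(X(t,s),-s)=(t,Y(t,s))\in W.$$

Here $X(t,s)$ is the only solution near $\xi_0$ of $A'(\cdot,-s)=t$, and $Y(t,s)\ge\varphi(t)$. Put $X_0:=X(\cdot,0)$. Let $Z$ consist of those $t$ in a small closed ball about $c(\xi_0)$ for which $Y(t,0)=\varphi(t)$. The graph over $Z$ contains $A(\xi,0)$ for all $\xi\in\Sigma$ near $\xi_0$, so countably many such pieces suffice.

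For $t\in Z$ and $p\in\partial\varphi(t)$, Lemma 2.4 gives

$$A(X_0(t)+sp,-s)=(t,\varphi(t))\qquad(s\ge0).\tag{2}$$

The vectors $p$ are uniformly bounded. By local uniqueness, there is $\delta>0$ such that $X(t,s)=X_0(t)+sp$ and $Y(t,s)=\varphi(t)$ for all such $t,p$ and $0\le s\le\delta$. Thus (II) holds with

$$V:=\frac{X(\cdot,\delta)-X_0}{\delta},\qquad\mu:=\frac1\delta\int_0^\delta Y(\cdot,s)\,ds.$$

If $A=\nabla f$, then $h(t,s):=\langle X(t,s),t\rangle-f(X(t,s),-s)$ has gradient $(X,Y)$. So $h$ is $C^{r+1}$, and so is $\mu=(h(\cdot,\delta)-h(\cdot,0))/\delta$. ∎

In (II), the graph of $\mu$ over a small neighbourhood of $Z$ is a hypersurface contained in $K$.

**Corollary 5.2.** If $K\in\mathcal M_r(\mathbb R^n)$ and $n\ge2$, then $\operatorname{bdry}K$ is of class $C^{r+1}$ on a dense relatively open subset.

*Proof.* By Baire's theorem, the interiors of the pieces relative to $\operatorname{bdry}K$ have dense union. A piece with nonempty interior is of kind (II), and on that interior $\nabla\varphi=V$ is $C^r$. ∎

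For $C^1$ mappings of the plane, monotonicity alone gives $\mu$ the extra derivative. The proof uses the full length of the rays in (2).

**Lemma 5.3.** If $n=2$ and $r=1$, the pieces in Proposition 5.1 can be chosen so that every $\mu$ is $C^2$.

*Proof.* Keep the notation for a piece of kind (II). After removing countably many singletons, we may assume that $Z$ is perfect. Let $\Phi$ be a primitive of $V$, so that $\Phi$ is $C^2$, and put $\psi:=\varphi-\Phi$. We claim that

$$\psi(t+h)-\psi(t)\le o(h^2)\quad\text{as }h\to0,\text{ uniformly in }t\in Z.\tag{3}$$

Let $C$ be a Lipschitz constant for $X_0$ and $V$ near $Z$. Fix $N\ge1$, and put $s_i:=2^i-1$ and $t_i:=t+ih/N$ for $0\le i\le N$. The little-$o$ terms below may depend on $N$, but are uniform in $t\in Z$.

By (2), the $C^1$ function $\tau\mapsto A_1(X_0(\tau)+s_iV(\tau),-s_i)$ is the identity on $Z$. Its derivative is therefore $1$ on $Z$. It follows that its value at $t_i$ is $t_i+o(h)$. It also follows that $\partial_1A_1$ has a positive lower bound near the compact set $\{(X_0(\tau)+s_iV(\tau),-s_i)\mid\tau\in Z\}$. The intermediate value theorem now yields

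$$\xi_i=X_0(t_i)+s_iV(t_i)+o(h)\qquad\text{with}\qquad A(\xi_i,-s_i)=(t_i,\zeta_i).$$

We take $\xi_0=X_0(t)$, so that $\zeta_0=\varphi(t)$. Also $\zeta_N\ge\varphi(t+h)$.

Since $s_i-s_{i-1}=1+s_{i-1}$,

$$\Big|\frac{\xi_i-\xi_{i-1}}{s_i-s_{i-1}}-V(t_i)\Big|\le\frac{C|h|}N+o(|h|).$$

Monotonicity of $A$ gives

$$\zeta_i-\zeta_{i-1}\le\frac{\xi_i-\xi_{i-1}}{s_i-s_{i-1}}\cdot\frac hN\le V(t_i)\frac hN+\frac{Ch^2}{N^2}+o(h^2).$$

Summing over $i$ and comparing the Riemann sum with $\Phi(t+h)-\Phi(t)$, we obtain

$$\psi(t+h)-\psi(t)\le 2Ch^2/N+o(h^2).$$

As $N$ is arbitrary, (3) follows.

Applying (3) in both directions shows that $\psi|_Z$ satisfies the hypothesis of Fact 2.3. Let $\psi_1$ be the resulting extension, and put $d:=\operatorname{dist}(\cdot,Z)$. By (3), there are positive numbers $\sigma_j\to0$ such that $\psi-\psi_1\le\sigma_j4^{-j}$ on $\{2^{-j-1}\le d\le2^{-j}\}$ for all large $j$.

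Choose smooth $\chi_j\ge0$ equal to $1$ on this set, supported in $\{2^{-j-2}\le d\le2^{-j+1}\}$, and with $k$th derivative $O(2^{jk})$ for $k=0,1,2$. The supports have bounded overlap, so $\psi_2:=\sum\sigma_j4^{-j}\chi_j$ converges in $C^2$. Then $\mu:=\Phi+\psi_1+\psi_2$ is $C^2$, majorizes $\varphi$ near $Z$, and equals $\varphi$ on $Z$. ∎

## 6 Nearly convex sets in $\mathbb R^2$

### 6.1 Ranges of gradients

We now show that thin sets can always be attained. The *inscribed arc* of a nonempty thin set $S\subseteq\operatorname{bdry}K$ is the union of $S$ and the chords over its gaps. It lies in $K\cap W$, where $W$ is the chart of $S$. Put $H:=\{x\in\mathbb R^2\mid x_2<0\}$ in the coordinates of this chart.

**Lemma 6.1.** Let $P$ be the inscribed arc of an $r$-thin set. There are a convex $g\in C^{r+1}(H)$ and a compact segment $L\subseteq H$ with $\nabla g(H)=\nabla g(L)=P$.

*Proof.* Let $y^-$ be the left endpoint of $P$, and let $d_i(1,p_i)$ be the chord vectors. Write $j\prec i$ if gap $j$ lies to the left of gap $i$. The slopes $p_i$ are bounded, and $j\prec i$ implies $p_j\le p_i$.

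Choose $\omega_i>0$ with $\sum\omega_i<\infty$ and $d_i/\omega_i^k\to0$ for every positive integer $k\le r$. For finite $r$, take $\omega_i=b_id_i^{1/r}$ with $b_i\to\infty$ slowly. For $r=\infty$, take $\omega_i=d_i^{1/k_i}$ with $k_i\to\infty$ slowly. If there are only finitely many gaps, any positive weights will do. Put

$$\tau_i(x):=\frac1{\omega_i}\Big(x_1+p_ix_2-\sum_{j\prec i}\omega_j\Big),\qquad g(x):=\langle y^-,x\rangle+\sum_id_i\omega_i\,\theta(\tau_i(x)).$$

Then $g$ is convex and $C^1$, with

$$\nabla g=y^-+\sum_i\theta'(\tau_i)\,d_i(1,p_i).\tag{4}$$

On $H$, if $j\prec i$ and $\tau_i>0$, then $\tau_j>1$. Read from left to right, the coefficients $\theta'(\tau_i)$ thus consist of ones, then at most one fractional value, then zeros. Since $P$ is a Lipschitz graph and the gaps fill its base interval up to a null set, (4) is a point of $P$.

For $1\le k\le r$, the $k$th derivatives of the terms of (4) vanish outside the sets $\{0<\tau_i<1\}$, which are disjoint in $H$. They are of size $O(d_i/\omega_i^k)$. So the differentiated series converge uniformly on $H$, and $\nabla g$ is $C^r$.

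On the line $x_2=-1$, the gradient takes both endpoints of $P$ as values. By connectedness it maps a segment of that line onto $P$. ∎

**Lemma 6.2.** Let $T\subseteq K$ be compact and let $S\subseteq\operatorname{bdry}K$ be $r$-thin. Then there is an $r$-regular pair $(T,T')$ with $S\subseteq T'$.

*Proof.* Let $Z$ and $Z_T$ be the projections of $S$ and $S\cap T$ to the first axis of the chart. Since $Z$ is nowhere dense, we can cut $\mathbb R\setminus Z_T$ at points outside $Z$ into a locally finite family of intervals whose closures are compact and miss $Z_T$. This partitions $S\setminus T$ into nonempty thin sets $S_1,S_2,\dots$. By cutting finely enough, we arrange that $\operatorname{diam}S_\nu<\operatorname{dist}(S_\nu,T)$.

The inscribed arcs $P_\nu$ are pairwise disjoint, miss $T$, and accumulate only at $T$. Hence $T':=T\cup\bigcup P_\nu$ is compact, and each $P_\nu$ is open in $T'$.

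Take $g_\nu,L_\nu$ from Lemma 6.1. Choose nonnegative $\chi_\nu\in C_c^\infty(\mathbb R^2)$ equal to $1$ near $P_\nu$ and to $0$ on $T'\setminus P_\nu$. For $x\in L_\nu$, put

$$F_{\nu,x}(z):=\varepsilon_\nu\chi_\nu(z)\big(\langle x,z\rangle-g_\nu(x)+C_\nu\big).$$

Choose $C_\nu$ so large that these functions are nonnegative. Then choose $\varepsilon_\nu>0$ so small that their values and Hessians have norm at most $2^{-\nu}$. Define

$$w:=\sum_\nu\max_{x\in L_\nu}F_{\nu,x},\qquad\Lambda:=\bigcup_\nu\{(\nabla g_\nu(x),\varepsilon_\nu x)\mid x\in H\},$$

$$\Lambda^0:=\bigcup_\nu\{(y,\varepsilon_\nu(x+v))\mid x\in L_\nu,\ y=\nabla g_\nu(x),\ v\in N_K(y)\}.$$

The function $w$ is bounded, nonnegative and zero on $T$, and $w+q$ is convex. The set $\Lambda$ is a $C^r$ surface, and $\Lambda^0$ is $\sigma$-compact.

To see that $\Lambda^0\subseteq\Lambda$, take $x,y,v$ as in its definition. The ray $x+\mathbb R_+v$ stays in $H$, because $y\in W$. Along it, $g_\nu-\langle y,\cdot\rangle$ is nonincreasing, since $\nabla g_\nu\in K$. This function is already minimal at $x$, so $\nabla g_\nu=y$ on the whole ray.

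Each fibre of $\Lambda^0$ is a compact segment plus $N_K(y)$, which gives (a). For (b), use $w\ge F_{\nu,x}$ with equality at $y$, Taylor's formula for $F_{\nu,x}$, and $\langle v,z-y\rangle\le0$. Finally, $w=\varepsilon_\nu(g_\nu^*+C_\nu)$ on $P_\nu$, with the conjugate taken over $H$. So (c) follows from $x\in\partial g_\nu^*(\nabla g_\nu(x))$ for $x\in H$. ∎

**Theorem 6.3.** Let $1\le r\le\infty$, and let $E\subseteq\mathbb R^2$ have nonempty interior. The following are equivalent:

1. $E=\operatorname{ran}\nabla f$ for some convex $f\in C^{r+1}(\mathbb R^2)$.
2. $E$ is a nearly convex $F_\sigma$ set, and $E\setminus\operatorname{int}E$ is covered by countably many $C^{r+1}$ curves contained in $\operatorname{cl}E$ together with countably many $r$-thin subsets of $\operatorname{bdry}E$.

*Proof.* Fact 2.2(1) and Proposition 5.1 give $1\Rightarrow2$. Conversely, cover the curves by countably many closed coordinate arcs, and list these arcs and the thin sets in one sequence. Adjoin them in turn. For an arc, adjoin first its endpoints and then the arc, using Lemma 4.4. For a thin set, use Lemma 6.2. Proposition 4.3 gives $E\in\mathcal G_r$. ∎

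The remaining nonempty nearly convex subsets of the plane are points and intervals of lines. They belong to $\mathcal G_\infty$ by Theorem 4.5, so the classification is complete.

For $0<\alpha<1/2$, let $C_\alpha\subseteq[0,1]$ be the Cantor set with $C_\alpha=\alpha C_\alpha\cup(1-\alpha+\alpha C_\alpha)$. For each $m\ge0$ it has $2^m$ gaps of length $(1-2\alpha)\alpha^m$. So for finite $r$ it is $r$-thin exactly when $\alpha<2^{-r}$. Each of its portions contains a similar copy of the whole set.

**Example 6.4.** Let $K_\alpha:=\operatorname{conv}\{(t,t^2)\mid t\in C_\alpha\}$ and $1\le r<\infty$. Then

$$K_\alpha\in\mathcal G_r\iff K_\alpha\in\mathcal M_r\iff\alpha<2^{-r}.$$

In particular, each additional derivative excludes further compact convex sets.

*Proof.* The boundary consists of the lifted Cantor set and countably many segments. If $\alpha<2^{-r}$, Theorem 6.3 applies. Conversely, let $K_\alpha\in\mathcal M_r$. By Baire's theorem, a portion of the lifted Cantor set lies in one piece from Proposition 5.1. This portion contains corners of $K_\alpha$, namely the points above endpoints of gaps. The piece is therefore of kind (I), which forces $\alpha<2^{-r}$. ∎

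### 6.2 Gradients versus monotone mappings

**Example 6.5.** Let $2\le r<\infty$. Fix a nonzero, nonnegative $\chi\in C_c^\infty(0,1)$. For $m\ge1$, put

$$g_m(t):=\kappa\,3^{-mr}\sum_a\chi(3^m(t-a)),$$

where $a$ runs over the left endpoints of the gaps of $C_{1/3}$ of length $3^{-m}$. Since $r\ge2$, we can choose $\kappa>0$ so small that

$$|g_m|\le\frac12,\qquad|g_m'|\le\frac1{2(m+1)}\qquad(m\ge1).\tag{5}$$

Define

$$\psi(t):=\int_0^t\sum_mg_m,\qquad\varphi(t):=\sqrt{1+t^2}+\psi(t).$$

Then $K:=\operatorname{epi}\varphi$ is a closed convex set in $\mathcal M_r(\mathbb R^2)\setminus\mathcal G_r(\mathbb R^2)$.

The proof is given in Appendix A.

**Theorem 6.6.** Let $0\le r\le\infty$. Then $\mathcal G_r(\mathbb R^2)=\mathcal M_r(\mathbb R^2)$ if and only if $r\in\{0,1,\infty\}$. For $2\le r<\infty$, the two classes differ in every dimension $n\ge2$.

*Proof.* The case $r=0$ is Corollary 3.2. Let $r\in\{1,\infty\}$ and $E\in\mathcal M_r(\mathbb R^2)$. We may assume that $E$ has nonempty interior. Condition 2 of Theorem 6.3 then holds, by Proposition 5.1 when $r=\infty$ and by Lemma 5.3 when $r=1$. The remaining assertions follow from Example 6.5 and Remark 2.5. ∎

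## 7 Discussion and open problems

In the plane, the difference sought in [11] between ranges of subdifferentials and of monotone operators appears precisely at the finite orders $r\ge2$. A potential gives the function $\mu$ of Proposition 5.1 one more derivative than the mapping has. Monotonicity alone recovers this derivative for $r=1$, and for $r=\infty$ there is nothing to recover.

For $n\ge3$, our sufficient condition for $\mathcal G_r$ (Theorem 4.5) and our necessary condition (Proposition 5.1) differ only by countably many compact sets of surface measure zero. Three questions remain.

1. Which compact null subsets of the boundary can be attained when $n\ge3$?
2. What is the exact description of $\mathcal M_r(\mathbb R^2)$ for $2\le r<\infty$?
3. Do $\mathcal G_1=\mathcal M_1$ and $\mathcal G_\infty=\mathcal M_\infty$ hold in all dimensions?

## Appendix A. Proof of Example 6.5

The $g_m$ have disjoint supports in $[0,1]$, and their $C^{r-1}$ norms are $O(3^{-m})$. Thus $\varphi\in C^r$. Put $V(t):=t/\sqrt{1+t^2}$. On $[0,1]$ we have $V'\ge2^{-3/2}>|g_m'|$, so $\varphi$ is convex.

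**I. $K\notin\mathcal G_r$.** Otherwise, Theorem 6.3 and Baire's theorem place the graph of $\varphi$ over some portion of $C_{1/3}$ inside an $r$-thin set or a $C^{r+1}$ curve. The first case is impossible because $1/3>2^{-r}$.

In the second case, the tangent of the curve at a point of this graph is a limit of secants of $\varphi$, so it is not vertical. Hence $\psi$ agrees with a $C^{r+1}$ function $\psi_1$ on a smaller portion. On that portion $\psi_1'=\psi'=0$, so all derivatives of $\psi_1$ of orders $1,\dots,r+1$ vanish there. Fix a similar copy of $C_{1/3}$ formed by one construction interval inside the portion. By Taylor's formula, the increments of $\psi$ across its gaps of length $3^{-m}$ are $o(3^{-m(r+1)})$. But these increments equal $\kappa\,3^{-m(r+1)}\int\chi$, a contradiction.

**II. $K\in\mathcal M_r$.** Put $\beta_m(s):=\theta(m+2-s)-\theta(1-s)$. This function is nonincreasing, satisfies $0\le\beta_m\le m+1$, and vanishes for $s\ge m+2$. Define

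$$X(t,s):=t+\theta(s)V(t)+\sum_m\theta(s-m)g_m(t),$$

$$Y(t,s):=\varphi(t)+\theta(2-s)+\sum_m\beta_m(s)g_m(t)^2.$$

The first sum is locally finite, so $X$ is $C^\infty$. The terms of the second have $C^r$ norms $O(m3^{-mr})$, so $Y$ is $C^r$.

Since $\theta(s-m)\le\theta(s)$ and $|g_m'|\le V'$, we have $X_t\ge1$. Hence $(t,s)\mapsto(X(t,s),-s)$ is a $C^\infty$ diffeomorphism of $\mathbb R^2$, and

$$A(X(t,s),-s):=(t,Y(t,s))$$

defines a $C^r$ mapping of $\mathbb R^2$. For fixed $t$, at most one $g_m(t)$ is nonzero. So $Y(t,\cdot)$ is nonincreasing, tends to $+\infty$ as $s\to-\infty$, and equals $\varphi(t)$ for large $s$. Therefore $\operatorname{ran}A=K$.

In the coordinates $(t,s)$, the quadratic form of the derivative of $A$ is

$$X_t\,dt^2-\Delta\,dt\,ds-Y_s\,ds^2,\qquad\Delta:=Y_t-X_s.$$

Since $X_t\ge1$, monotonicity of $A$ will follow from $\Delta^2\le-4Y_s$. Given $t$, choose $m$ such that $g_j(t)=0$ for all $j\ne m$. Then

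$$\Delta=(1-\theta'(s))V+(1-\theta'(s-m))g_m+2\beta_mg_mg_m',\qquad-Y_s=\theta'(2-s)+|\beta_m'|g_m^2.$$

*Case 1: $s\le1$.* By (5), $|\Delta|\le1+\frac12+\frac12=2$, while $-Y_s\ge1$.

*Case 2: $s\ge1$.* The first term of $\Delta$ vanishes. Put $\tau:=\theta'(m+2-s)=|\beta_m'(s)|$. Convexity of $\theta$ gives $\beta_m(s)\le(m+1)\tau$. Moreover $1-\theta'(s-m)\le\tau$, because the right side is $1$ for $s\le m+1$ and the left side is $0$ for $s\ge m+1$. By (5), $|\Delta|\le2\tau|g_m|$. Hence $\Delta^2\le4\tau g_m^2\le-4Y_s$.

Thus $A$ is monotone. ∎
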